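# From Expectation to Minimum: The Byzantine Error Floor of Federated Learning with a Black-box Server

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server can defend against Byzantine clients by drawing its aggregation rule at random. Zhao et al. bound the error floor of this dynamic defense by $15\,\mathbb E[\alpha]G_g^2$, where $\alpha$ is the robustness coefficient of the drawn rule and $G_g$ bounds the heterogeneity. We show that $m$ secret root samples turn the expectation into a minimum, at an additive cost of order $(\log M)/m$ for $M$ rules. With a suitable candidate set, the floor is of order
$$\min\Big\{\delta^2G_g^2,\ \ \delta G_gG_0\sqrt{\log(e/\delta)/m},\ \ hG_0^2\log(e/\delta)/m\Big\},$$
where $h=\delta n$ of the $n$ clients are malicious and $G_0^2$ is the variance of a root gradient. No server improves on this by more than a polylogarithmic factor in $n$, or by more than a constant factor when $n$ is large. Without root samples, the optimal floor for $h\le n/3$ is exactly $(h/(n-2h))^2G_g^2$. If the attackers can read the root samples, at least half of that floor remains, however large $m$ is.

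## 1 Introduction

Federated learning (FL) trains a model from updates supplied by many clients, some of whom may be malicious. Robust aggregation rules limit their influence, but attacks can be tailored to a known rule. This has motivated servers that randomize the rule [2] and hide the set it is drawn from [1].

The main theorem of Zhao et al. [1] shows that such a server brings the mean squared gradient norm down to $15\,\mathbb E_{j\sim P}[\alpha_j]G_g^2+O(T^{-1/2})$ in $T$ rounds, where $P$ is the sampling distribution. Their best empirical variant adjusts $P$ using a root dataset held by the server. The theorem does not quantify the benefit of those data.

Other analyses have a similar floor. It is of order $\alpha G_g^2$ for methods built on robust rules [3, 4, 5, 6], and it is tight for the method classes considered in [5, 6]. The nonconvex guarantee of [7] uses trusted data and still contains a term $3G_g^2$.

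We therefore ask: *how small can a black-box server make the error floor, and what must it hide to do so?*

We first replace the expectation in the bound of [1] by a soft minimum, which equals the expectation at $m=0$ and tends to the minimum as $m$ grows. We then construct a candidate set whose floor tends to zero, independently of the dimension and the initial optimality gap. Lower bounds against arbitrary servers show that this floor is essentially optimal. Finally, we prove that the gain requires the root samples to be secret.

## 2 Preliminary

**Federated Learning.** There are $n$ clients. An unknown set $\mathcal B$ of exactly $h$ of them is malicious, where $1\le h<n/2$. The others form the benign set $\mathcal N$. The objective is $\mathcal F=\frac1{n-h}\sum_{i\in\mathcal N}f_i$ on $\mathbb R^d$. In each round the server contacts up to $K$ clients of its choice, and each contacted benign client returns one stochastic gradient. We write
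$$\delta=\frac hn,\qquad \rho=\frac h{n-2h},\qquad \Lambda=\log\frac e\delta,\qquad \gamma=\begin{cases}\rho,&h\le n/3,\\ 2,&h>n/3.\end{cases}$$
Note that $\gamma\le\min\{2,6\delta\}$ and $\max\{\delta,1/(n-h)\}\le\rho$. The letters $c,C$ and the notation $O(\cdot)$ refer to positive absolute constants.

**Byzantine Robustness.** Let $\bar V_S$ be the mean of the inputs $V_i$, $i\in S$. A rule with output $Q_j$ has coefficient $\alpha_j\in[0,\infty]$ if
$$\|Q_j-\bar V_{\mathcal N}\|^2\le\frac{\alpha_j}{n-h}\sum_{i\in\mathcal N}\|V_i-\bar V_{\mathcal N}\|^2.\tag{1}$$
If (1) holds for all inputs, then $\alpha_j\ge\rho$ [4]. We need (1) only almost surely along the run, so the constant $\alpha_j$ may depend on the attack. The server need not know it.

**Byzantine Attacks in FL.** Malicious clients collude and send arbitrary vectors. They know the instance, the server's algorithm and all benign messages.

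**Assumptions.** The first four are those of [1].

1. *Unbiased stochastic gradient.* Benign gradients use fresh independent samples and have mean $\nabla f_i(x)$.
2. *Bounded variance.* Their variance is at most $G_l^2$.
3. *Bounded data heterogeneity.* $\|\nabla f_i(x)-\nabla\mathcal F(x)\|\le G_g$ for all $x$ and all $i\in\mathcal N$, with $G_g>0$.
4. *Smoothness.* $\mathcal F$ is $L$-smooth, and $\mathcal F(x^0)-\inf\mathcal F\le\Delta$.

The fifth formalizes the root dataset. It is vacuous when $m=0$.

5. *Root samples.* The server holds $m\ge0$ i.i.d. samples and evaluates each once. At every fixed $x$, the gradient of a root sample has mean $\nabla\mathcal F(x)$ and variance at most $G_0^2$, where $G_0\ge\delta G_g$.

For example, samples from the pooled benign distribution satisfy Assumption 5 with $G_0^2=G_l^2+G_g^2$. The server knows $h$ and the constants above.

## 3 Byzantine Robustness in FL with a Black-box Server

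### 3.1 Attack and Defense Model

A *black-box* server hides the root samples it has not yet used. Our upper bounds need no other secret: the candidate set, the weights and all past coins may be public. A *white-box* server exposes all its root samples from the start. In our lower bounds, both kinds of server may keep their coins and rules private.

The *optimal floor* $\mathfrak F_{\rm black}(m)$ is the infimum of the numbers $\phi$ with the following property. For every $d$ and $\Delta$, some black-box server running for finitely many rounds outputs $\hat x$ with $\mathbb E\|\nabla\mathcal F(\hat x)\|^2\le\phi$, on every instance and under every attack. We define $\mathfrak F_{\rm white}(m)$ in the same way. Like the floor in [1], these quantities are uniform in $d$ and $\Delta$.

Our servers work in $R$ epochs. In epoch $r$, the server collects $b$ gradients from every client at $x^r$, averages those of client $i$ into $V_i$, and takes one step of size $1/L$. An epoch lasts $b\lceil n/K\rceil$ rounds, and no single round needs a benign majority. The output $\hat x$ is uniform on $x^0,\dots,x^{R-1}$.

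### 3.2 Static Defense Strategies

For $S\subset[n]$ of size $n-h$, set
$$e_{i,S}=(\|V_i-\bar V_S\|-G_g)_+,\qquad \nu_S=\Big(\sum_{i\in S}e_{i,S}^2\Big)^{1/2},\qquad \lambda=\frac{2\sqrt{\min\{h,n-2h\}}}{n-2h}.$$
Thus $\nu_S$ measures how badly $S$ violates Assumption 3. The *center rule* is
$$Q_0\in\arg\min_y\ \max_{|S|=n-h}\big(\|y-\bar V_S\|-\lambda\nu_S\big).$$

**Theorem 1 (Robustness Analysis).** *For all inputs and all $S$ of size $n-h$, we have $\|Q_0-\bar V_S\|\le\gamma G_g+\lambda\nu_S$. Under Assumptions 1–3, every epoch therefore satisfies*
$$\|Q_0-\nabla\mathcal F(x^r)\|\le\gamma G_g+Z\quad\text{for some }Z\ge0\text{ with }\mathbb EZ^2\le16\rho G_l^2/b.\tag{2}$$
*Under Assumptions 1–4, descent along $Q_0$ gives*
$$\mathbb E\|\nabla\mathcal F(\hat x)\|^2\le 2L\Delta/R+\big(\gamma G_g+4G_l\sqrt{\rho/b}\big)^2.$$

For $h\le n/3$ the floor is $\rho^2G_g^2$. With worst-case coefficients and full participation, the floor in [1] is at least $15\rho G_g^2$. The order $\delta^2G_g^2$ can already be obtained from diameter-based rules [8]; Theorem 1 supplies the exact constant. The lower bound $\Omega(\delta G_g^2)$ of [3] concerns a mean-square heterogeneity condition, which is weaker than Assumption 3.

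### 3.3 Dynamic Defense Strategies

Take any candidate set of $M$ rules and an initial distribution $P$ on it. Let $\widetilde Q_j$ be the projection of the output $Q_j$ onto the ball of radius $\gamma G_g$ about $Q_0$. The server samples a rule from weights $p$, initially equal to $P$, and steps along its projected output.

At $m$ evenly spaced times, the server *audits* a random recent epoch. It evaluates a fresh root gradient $y$ at that epoch's model, forms $\bar Q=\sum_jp_j\widetilde Q_j$ from that epoch's outputs, and updates
$$p_j\ \propto\ p_j\Big(1+z_j+\frac{z_j^2}2\Big),\qquad z_j=\frac{\|\bar Q-y\|^2-\|\widetilde Q_j-y\|^2}{28\sigma^2},\qquad \sigma=\max\{G_0,\gamma G_g\}.\tag{3}$$
Appendix A gives the schedule, and Appendix B contains all proofs.

**Theorem 2 (Convergence Analysis).** *Under Assumptions 1–5, a black-box server with this strategy satisfies*
$$\mathbb E\|\nabla\mathcal F(\hat x)\|^2\le\frac{2L\Delta}R+\frac{72\rho G_l^2}b+\min_q\Big\{8\,\mathbb E_{j\sim q}[\alpha_j]\Big(G_g^2+\frac{G_l^2}b\Big)+\frac{49\sigma^2}m\,\mathrm{KL}(q\|P)\Big\}.$$
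*The minimum is over distributions on the candidate set. For $m=0$, take $q=P$ and omit the last term.*

The choice $q=P$ recovers the expectation-level floor of [1], with $8$ in place of $15$. For uniform $P$, a point mass gives the floor
$$8\min_j\alpha_j\,G_g^2+\frac{49\sigma^2\log M}m.$$
An attacker must therefore defeat every candidate in the same run.

The dependence on $M$ is logarithmic, so we can afford one rule for each small set of suspects. Let $\widetilde V_i$ be the projection of $V_i$ onto the ball of radius $\tau=3G_g+G_l/\sqrt{\delta b}$ about $Q_0$. For $J\subset[n]$ of size $s\le h$, define
$$Q_J=\frac1{n-h}\Big(\sum_{i=1}^n\widetilde V_i-\frac hs\sum_{i\in J}\widetilde V_i\Big).\tag{4}$$
This rule treats $J$ as a sample of the malicious clients and subtracts their estimated contribution. Put
$$\Phi(m)=\min\Big\{\delta^2G_g^2,\ \ \delta G_gG_0\sqrt{\frac\Lambda m},\ \ \frac{h\Lambda G_0^2}m\Big\},\qquad \Phi(0)=\delta^2G_g^2.$$

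**Theorem 3 (Vanishing Floor).** *Let Assumptions 1–5 hold, and let $T'=\lfloor T/\lceil n/K\rceil\rfloor\ge1$. Using either the center rule or the audited defense with the rules (4), a black-box server achieves within $T$ rounds*
$$\mathbb E\|\nabla\mathcal F(\hat x)\|^2=O\Big(\Phi(m)+\sqrt{\frac{\rho L\Delta G_l^2}{T'}}+\frac{L\Delta+\rho G_l^2}{T'}\Big).$$
*For $h\le n/3$, a polynomial-time variant achieves the same bound with the third entry of $\Phi$ omitted.*

When $K=n$, the $T^{-1/2}$ term has the order obtained with optimal rules in [3, 4, 5]. For a fixed population, $m\approx\sqrt T$ root gradients make the entire bound $O(T^{-1/2})$. A floor of $\epsilon^2$ costs
$$O\Big(\frac{\Lambda G_0^2}{\epsilon^2}\min\Big\{h,\frac{\delta^2G_g^2}{\epsilon^2}\Big\}\Big)$$
root gradients. Training on root data alone needs order $L\Delta G_0^2/\epsilon^4$ of them [9].

When $K<n$, our vanishing terms use $T'\approx TK/n$. The bound in [1] has no such factor, but its proof updates every client's momentum in every round. If our clients may likewise compute while not contacted, an epoch lasts $b+\lceil n/K\rceil$ rounds, and the factor disappears from the $T^{-1/2}$ term.

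### 3.4 White-box Servers vs. Black-box Servers

The following lower bounds apply to all servers, whether or not they use aggregation rules. They hold even when benign gradients are exact.

**Theorem 4 (Black-box Optimality).**

*(a) If $h\le n/3$, then $\mathfrak F_{\rm black}(0)=\rho^2G_g^2$.*

*(b) If $n\ge C(mG_g^2/G_0^2+\Lambda/\delta^2)$, then $c\,\Phi(m)\le\mathfrak F_{\rm black}(m)\le C\,\Phi(m)$.*

*(c) For all $n,h,m$,*
$$\frac{c\,\Phi(m)}{\Lambda\log^4(eh)}\le\mathfrak F_{\rm black}(m)\le C\,\Phi(m).$$

All three regimes of $\Phi$ therefore occur, and part (b) shows that the factor $\sqrt\Lambda$ is necessary. The proof of (b) also shows that the order of the term $\sigma^2\log M/m$ in Theorem 2 cannot be improved in general.

**Theorem 5 (White-box Limitation).** *For every $m$,*
$$\tfrac12\min\{1,\rho\}^2G_g^2\le\mathfrak F_{\rm white}(m)\le\gamma^2G_g^2.$$
*The lower bound holds for convex objectives on the real line, even if the server may evaluate each root sample arbitrarily often.*

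Without root data and with $h\le n/3$, a public deterministic rule is exactly optimal, so hiding the rule cannot lower the worst-case floor. With root data, the white-box floor stays at $\Theta(\delta^2G_g^2)$ while the black-box floor tends to zero.

The hard instances have a very large initial gap $\Delta$. In Theorem 5 it must grow with $m$, since SGD on the root samples alone achieves $O(G_0\sqrt{L\Delta/m}+L\Delta/m)$.

## 4 Related Works

**Robust Aggregation Rules.** Bucketing [3] and nearest-neighbor mixing [4] give floors of order $\delta G_g^2$ away from the breakdown point. Matching bounds for methods based on robust rules appear in [5, 6], and partial participation is treated in [10]. Our center rule is a penalized version of the smallest ball enclosing all subset means [11]. The clipping in (4) follows [12].

**Trusted Data.** Zeno [13], FLTrust [14], ByGARS [15] and Bant [7] score clients using data held by the server. ByGARS learns its client weights over time, as our polynomial-time variant does. Liu et al. [16] use a secret clean dataset, in the semi-verified model of [17], for strongly convex problems with identically distributed clients. Our results concern the floor caused by heterogeneity in nonconvex problems.

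**Randomization Enhanced Robustness.** Random mixtures of rules were studied in [1, 2], and FedStrategist [18] selects rules with a contextual bandit. Our update combines ideas from fast-rate model aggregation [19], Catoni's influence function [20] and label-efficient prediction [21]. The rules (4) apply Maurey's sampling argument. The lower bounds build on hidden-path constructions for local search [22, 23] and on the erasing oracle of [9].

## 5 Conclusions

Auditing with secret root samples moves the floor of a dynamic defense from an expectation to a minimum, and a suitable candidate set attains the optimal floor up to logarithmic factors.

The study is theoretical and has several limits. The gains for $m\ge1$ assume unbiased root samples. Our rules for the exact constant and for the third regime enumerate subsets. Theorem 4 allows one evaluation per root sample, and part (c) leaves a polylogarithmic gap. We do not claim that the terms vanishing with $T$ are optimal.

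## Appendix A: The Audited Dynamic Defense

For $m\ge1$, the server keeps an internal clock of $Rm$ ticks. The ticks are divided into $R$ consecutive epochs of $m$ ticks, and also into $m$ consecutive *windows* of $R$ ticks. Ticks involve no communication.

1. **At the start of epoch $r$,** collect the $V_i$ at $x^r$ and compute all $\widetilde Q_j$.
2. **At the end of a window,** draw one of its ticks uniformly. Audit the epoch containing that tick, and update $p$ by (3).
3. **At the end of epoch $r$,** draw one of its ticks uniformly, and draw $j$ from the weights in force at that tick. Set $x^{r+1}=x^r-\widetilde Q_j/L$.

For $m=0$, always draw $j$ from $P$.

## Appendix B: Detailed Derivations

Within an epoch, write $\nabla=\nabla\mathcal F(x^r)$ and $\zeta_i=V_i-\nabla f_i(x^r)$ for $i\in\mathcal N$. Given the past, the $\zeta_i$ are independent and centered, with $\mathbb E\|\zeta_i\|^2\le G_l^2/b$. Their mean satisfies $\mathbb E\|\bar\zeta\|^2\le\rho G_l^2/b$.

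By smoothness, $\mathcal F(x^r-g/L)\le\mathcal F(x^r)-(\|\nabla\|^2-\|g-\nabla\|^2)/(2L)$ for every $g$. Hence any step directions $g^r$ satisfy
$$\mathbb E\|\nabla\mathcal F(\hat x)\|^2\le\frac{2L\Delta}R+\frac1R\sum_r\mathbb E\|g^r-\nabla\mathcal F(x^r)\|^2.\tag{5}$$

### B.1 Proof of Theorem 1

Let $t$ be the optimal value in the definition of $Q_0$. We show that $t\le\gamma G_g$.

**Case $h>n/3$.** Let $S_*$ minimize $\nu_S$. For any $S$, the set $I=S\cap S_*$ has at least $n-2h$ elements. By Cauchy–Schwarz, $\|\bar V_I-\bar V_S\|\le G_g+\nu_S/\sqrt{n-2h}$, and likewise for $S_*$. So $y=\bar V_{S_*}$ has objective value at most $2G_g$.

**Case $h\le n/3$.** Translate so that $Q_0=0$, and assume $t>0$. Each set attaining the maximum has $\|\bar V_S\|=t+\lambda\nu_S>0$. By first-order optimality, there is a distribution on these sets under which $u_S=\bar V_S/\|\bar V_S\|$ has mean zero. Define
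$$w_i=\|\mathbb E[1_{i\in S}u_S]\|=\|\mathbb E[1_{i\notin S}u_S]\|\le\min\{\Pr(i\in S),\Pr(i\notin S)\}.$$
Then $\sum_iw_i^2\le\sum_iw_i\le h$, and
$$(n-h)(t+\lambda\,\mathbb E\nu_S)=\mathbb E\sum_{i\in S}\langle u_S,V_i\rangle\le\sum_iw_i\|V_i\|.$$

For a maximizing set $S$ and $i\in S$, we have $\|V_i\|\le G_g+t+\lambda\nu_S+e_{i,S}$. Let $S_*$ be a maximizing set with the smallest $\nu_S$, denoted $\nu_*$. For $i\in S_*$ we use this inequality with $S=S_*$. For each of the $h$ other indices, we average it over $S\ni i$ and use $w_i\le\Pr(i\in S)$:
$$w_i\|V_i\|\le w_i(G_g+t+\lambda\nu_*)+\mathbb E\big[1_{i\in S}\big(\lambda(\nu_S-\nu_*)+e_{i,S}\big)\big].$$
Summing, and applying Cauchy–Schwarz to both groups of indices, gives
$$\begin{aligned}\sum_iw_i\|V_i\|&\le h(G_g+t+\lambda\nu_*)+\sqrt h\,\nu_*+h\lambda\,\mathbb E(\nu_S-\nu_*)+\sqrt h\,\mathbb E\nu_S\\&\le h(G_g+t)+(h\lambda+2\sqrt h)\,\mathbb E\nu_S.\end{aligned}$$
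Since $(n-2h)\lambda=2\sqrt h$, the terms in $\mathbb E\nu_S$ cancel. This leaves $(n-2h)t\le hG_g$.

**Noise.** Assumption 3 gives $e_{i,\mathcal N}\le\|\zeta_i-\bar\zeta\|$, so $\mathbb E\nu_{\mathcal N}^2\le(n-h)G_l^2/b$. In both cases $\lambda^2(n-h)\le8\rho$. Thus (2) holds with $Z=\lambda\nu_{\mathcal N}+\|\bar\zeta\|$, because $(\sqrt8+1)^2\le16$. The last claim follows from (5). ∎

### B.2 Proof of Theorem 2

**One audit.** Condition on the past and on the audited epoch. The root sample has been secret until now, so $y$ has conditional mean $\nabla$ and variance at most $G_0^2$. Put
$$\eta=\frac1{28\sigma^2},\qquad \ell_j=\|\widetilde Q_j-\nabla\|^2,\qquad \bar\ell=\sum_jp_j\ell_j.$$
Then $\mathbb Ez_j=\eta(\|\bar Q-\nabla\|^2-\ell_j)$. Moreover, $z_j=\eta\langle\widetilde Q_j-\bar Q,\,2y-\widetilde Q_j-\bar Q\rangle$ and $\|\widetilde Q_j-\bar Q\|\le2\sigma$. By the parallelogram law and Jensen's inequality,
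$$\begin{aligned}\mathbb Ez_j^2&\le4\sigma^2\eta^2\big(\|2\nabla-\widetilde Q_j-\bar Q\|^2+\|\widetilde Q_j-\bar Q\|^2\big)\\&=8\sigma^2\eta^2\big(\ell_j+\|\bar Q-\nabla\|^2\big)\le\tfrac27\eta(\ell_j+\bar\ell).\end{aligned}$$
Since $(1+z+z^2/2)(1-z+z^2/2)\ge1$, we have $\log(1+z+z^2/2)\ge z-z^2/2$ for all real $z$. The new weights $p'$ therefore satisfy
$$\log\frac{p'_j}{p_j}\ge z_j-\frac{z_j^2}2-\sum_ip_i\Big(z_i+\frac{z_i^2}2\Big).\tag{6}$$
Taking expectations,
$$\mathbb E\log\frac{p_j'}{p_j}\ge\eta(\bar\ell-\ell_j)-\frac\eta7(\ell_j+\bar\ell)-\frac{2\eta}7\bar\ell=\frac{\bar\ell-2\ell_j}{49\sigma^2}.$$

**All audits.** Attach to each tick the losses of its epoch and the weights of its window. For every tick of a window, these are determined before the audited tick is drawn. Average the last inequality over that draw and over $j\sim q$, for a fixed $q$. Then sum over the windows. The logarithms telescope to $\sum_jq_j\log(p_j^{\rm final}/P_j)\le\mathrm{KL}(q\|P)$, so
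$$\frac1{Rm}\sum_{\rm ticks}\mathbb E\Big[\bar\ell-2\sum_jq_j\ell_j\Big]\le\frac{49\sigma^2}m\mathrm{KL}(q\|P).$$

By step 3 of Appendix A, the tick average of $\mathbb E\bar\ell$ equals the last term of (5). By (2), $\nabla$ is within distance $Z$ of the projection ball, so $\ell_j\le2\|Q_j-\nabla\|^2+2Z^2$. Writing $\mathcal E_j$ for the epoch average of $\mathbb E\|Q_j-\nabla\|^2$, we obtain
$$\mathbb E\|\nabla\mathcal F(\hat x)\|^2\le\frac{2L\Delta}R+\frac{64\rho G_l^2}b+4\sum_jq_j\mathcal E_j+\frac{49\sigma^2}m\mathrm{KL}(q\|P).\tag{7}$$
For $m=0$ and $q=P$, this holds without the last term, since $\bar\ell=\sum_jP_j\ell_j$.

Finally, (1) and the inequality $\sum_{\mathcal N}\|V_i-\bar V_{\mathcal N}\|^2\le\sum_{\mathcal N}\|V_i-\nabla\|^2$ give
$$\mathcal E_j\le2\alpha_j(G_g^2+G_l^2/b)+2\rho G_l^2/b.$$
Substituting into (7) proves the theorem. ∎

### B.3 Proof of Theorem 3

**Clipping error.** Let $\kappa=G_l/\sqrt{\delta b}$ and $Y_i=(\|\zeta_i\|-\kappa)_+$, and let $\bar Y$ be the benign mean of the $Y_i$. The inequality $(t-\kappa)_+\le t^2/(4\kappa)$ and conditional independence give
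$$\mathbb E\bar Y^2\le\Big(\frac\delta{16}+\frac1{n-h}\Big)\frac{G_l^2}b\le\frac{2\rho G_l^2}b.$$
This also holds when $G_l=0$, since then $\bar Y=0$.

By (2) and $\gamma\le2$, each benign client has $\|V_i-Q_0\|\le\tau+Y_i+Z$. Clipping thus moves $V_i$ by at most $Y_i+Z$. The benign mean $U$ of the $\widetilde V_i$ satisfies
$$\|U-\nabla\|\le\|\bar\zeta\|+\bar Y+Z,\qquad\text{so}\qquad \mathbb E\|U-\nabla\|^2=O(\rho G_l^2/b).$$

**The comparator.** Let $P$ be uniform on the $s$-subsets of $[n]$, and let $q$ be uniform on those of $\mathcal B$. Then
$$\mathrm{KL}(q\|P)=\log\frac{\binom ns}{\binom hs}\le s\Lambda.$$
The difference $Q_J-U$ equals $h/(n-h)$ times the difference between the means of $\widetilde V_i$ over $\mathcal B$ and over $J$. Under $q$ it has mean zero and second moment at most $4\delta^2\tau^2/s$. It vanishes when $s=h$. Since $\sigma\le6G_0$, inequality (7) gives
$$\mathbb E\|\nabla\mathcal F(\hat x)\|^2=O\Big(\frac{L\Delta}R+\frac{\rho G_l^2}b+\frac{\delta^2G_g^2}s1_{s<h}+\frac{s\Lambda G_0^2}m\Big).$$

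**Parameters.** Put $s_*=\delta G_g\sqrt{m/\Lambda}/G_0$. For $m\ge1$ we have $\Phi(m)=(\Lambda G_0^2/m)\min\{s_*^2,s_*,h\}$.

If $s_*\ge1$, take $s=\min\{h,\lceil s_*\rceil\}$. The last two terms above are then $O(\Phi(m))$. If $s_*<1$, then $\Phi(m)=\delta^2G_g^2$, and Theorem 1 suffices.

In both cases, let $b$ be $\lceil\sqrt{\rho G_l^2T'/(L\Delta)}\rceil$ clipped to $[1,T']$, and let $R=\lfloor T'/b\rfloor$. This gives the stated bound.

**Polynomial time.** Suppose $h\le n/3$. Replace $Q_0$ by the input $V_*$ that minimizes the sum of distances to all inputs. Let $A\le G_g+\kappa+\bar Y$ be the benign mean of $\|V_i-\nabla\|$. Choose a benign $j$ with $\|V_j-\nabla\|\le A$. Optimality of $V_*$ and the triangle inequality give
$$(n-2h)\|V_*-V_j\|\le2\sum_{i\in\mathcal N}\|V_i-V_j\|\le4(n-h)A.$$
Hence $\|V_*-\nabla\|\le9A$. Clipping at radius $\tau=10(G_g+\kappa)$ then gives $\|U-\nabla\|\le\|\bar\zeta\|+10\bar Y$.

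Use the $n$ rules (4) with $s=1$ and no further projection. Their outputs have diameter at most $D=3\delta\tau$, and their $q$-average is $U$. Step along $\bar Q$ instead of a sampled output, and use $z_j=\eta\langle Q_j-\bar Q,y-\bar Q\rangle$ in (3).

Whatever the weights, $\|\bar Q-U\|\le D$. So the step error always has second moment $O(\delta^2G_g^2+\rho G_l^2/b)$. This suffices if $\kappa\ge G_g$ or $m\le\Lambda$.

Otherwise $D\le60\delta G_g\le60G_0$. Take $\eta=\sqrt{\Lambda/m}/(240DG_0)$, so that $\eta D^2\le1/4$. With $e=\nabla-\bar Q$, inequality (6) gives
$$\begin{aligned}\mathbb E\sum_jq_j\log\frac{p'_j}{p_j}&\ge\eta\langle U-\bar Q,e\rangle-\eta^2D^2(G_0^2+\|e\|^2)\\&\ge\frac\eta4\|e\|^2-\frac\eta2\|U-\nabla\|^2-\eta^2D^2G_0^2.\end{aligned}$$
Telescoping as in B.2 bounds the mean squared step error by
$$O(\rho G_l^2/b)+4\eta D^2G_0^2+\frac{4\Lambda}{\eta m}=O\big(\rho G_l^2/b+\delta G_gG_0\sqrt{\Lambda/m}\big).\qquad∎$$

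### B.4 Proof of Theorem 4

The upper bounds follow from Theorems 1 and 3. In each family of instances below, every client reports exact gradients of a fixed loss. Only the benign set varies, so client messages carry no information about it.

#### Step 1: Two instances, and part (a)

Let $\epsilon\le\min\{1,\rho\}G_g$. Two groups of $h$ clients have losses $\frac L2x^2\pm\frac{n-h}h\epsilon x$, and the remaining clients have loss $\frac L2x^2$. One of the two groups is malicious. Then $\mathcal F'(x)=Lx\pm\epsilon$, and the benign deviations are $\epsilon/\rho$ and $\epsilon$. So Assumption 3 holds.

Give the root gradients $N(0,G_0^2)$ noise. By Pinsker's inequality, the two transcripts are within total variation distance $\epsilon\sqrt m/G_0$. Since $(Lx+\epsilon)^2+(Lx-\epsilon)^2\ge2\epsilon^2$, the average error is at least $\epsilon^2(1-\epsilon\sqrt m/G_0)$. This proves (a), and also
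$$\mathfrak F_{\rm black}(m)\ge c\min\{\delta^2G_g^2,\ G_0^2/m\}.\tag{8}$$
In particular (b) and (c) hold for $m=0$. From now on $m\ge1$.

#### Step 2: A hidden path

Fix integers $1\le w\le k$. A *state* of level $j\in\{0,\dots,k\}$ consists of $j$ and a binary string of length $\min\{j,w\}$. From each state of level $j-1$, two *edges* of level $j$ lead to the states obtained by appending a bit and keeping at most the last $w$ bits. An extra edge $o$ of level $0$ enters the level-$0$ state from one extra state.

Each $\theta\in\{0,1\}^k$ defines a path $v_0=o,v_1,\dots,v_k$. Give each state its own coordinate in $\mathbb R^d$, and let $g_v$ be the sum of the basis vectors of the two ends of $v$. Thus $\|g_v\|^2=2$ and $\langle g_{v_j},g_{v_{j+1}}\rangle=1$.

Let $a=1/100$, $r=\sqrt{1+\|x\|^2}$ and $u=\nabla r=x/r$. Choose a smooth convex $\varphi$ with $\varphi=0$ on $(-\infty,a]$ and $\varphi'=1$ on $[2a,\infty)$. Then $|\varphi(t)-t\varphi'(t)|\le2a$.

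Choose a smooth nonnegative partition of unity $\chi_0(r),\dots,\chi_{k+1}(r)$ such that:

- $\chi_0=1$ for $r\le1/a$, and $\chi_{k+1}=1$ for large $r$;
- at each $r$, at most two of the $\chi_j$ are nonzero, and they are consecutive;
- $|r\chi_j'(r)|\le a$.

Sufficiently slow transitions in $\log r$ achieve this. Define
$$\psi_o=\chi_0(r)\langle x,g_o\rangle,\qquad \psi_v=\chi_j(r)\,r\,\varphi(\langle u,g_v\rangle)\quad\text{for }v\text{ of level }j\ge1.$$
These functions are smooth and compactly supported. With $t=\langle u,g_v\rangle$, we have $\nabla[r\varphi(t)]=\varphi'(t)g_v+(\varphi(t)-t\varphi'(t))u$. Hence
$$\|\nabla\psi_v-\chi_j\varphi'(t)g_v\|\le4a,\qquad\|\nabla\psi_v\|\le2,\tag{9}$$
where $\varphi'(t)$ is read as $1$ for $v=o$.

Every state meets at most four edges, so $\sum_v\langle u,g_v\rangle^2\le8$. At each $x$, at most $N_0=8/a^2$ edges $v\ne o$ therefore have $\nabla\psi_v(x)\ne0$.

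**Lemma 1.** *Let $\Psi_\theta=r-2\sum_{j=0}^k\psi_{v_j}$. If $\|\nabla\Psi_\theta(x)\|\le a$, then the final state of the path is the level-$k$ state with the largest coordinate in $x$.*

*Proof.* Let $y=2\sum_{j\le k}\chi_j\varphi'(\langle u,g_{v_j}\rangle)g_{v_j}$. At most two levels contribute to the gradient, so (9) gives $\|u-y\|\le17a$. In particular $\|y\|\le1.17$. This excludes $r\le1/a$, where $y=2g_o$. Hence $\|u\|\ge0.99$ and $\|y\|\ge0.82$.

Suppose $\chi_j+\chi_{j+1}=1$ for some $j<k$. Write $y=\beta g_{v_j}+\beta'g_{v_{j+1}}$ with $\beta,\beta'\ge0$. For either of these two vectors $g$, we have $\langle y,g\rangle\ge\beta+\beta'\ge\|y\|/\sqrt2$. Therefore
$$\langle u,g\rangle\ge0.82/\sqrt2-0.17\sqrt2>2a.$$
Both values of $\varphi'$ are then $1$, so $\|y\|\ge\beta+\beta'=2$. This is a contradiction.

Thus $y=\beta g_{v_k}$ with $\beta\ge0.57$. The coordinate of $u$ at the final state is at least $0.4$, and its other level-$k$ coordinates are at most $0.17$. ∎

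#### Step 3: Reduction to a probing game

Give client $i$ the loss
$$f_i=\epsilon\Big(r-2\psi_o-2\sum_{v\ne o}a_{iv}\psi_v\Big),$$
where $|a_{iv}|\le A$ and $A\ge1/\delta$. Say that a benign set $\mathcal N_\theta$ *realizes* $\theta$ if the means $c_v(\theta)$ of $a_{iv}$ over $\mathcal N_\theta$ satisfy
$$|c_v(\theta)-1_{v\in\{v_1,\dots,v_k\}}|\le\eta_0:=a/(8N_0)\quad\text{for all }v\ne o.\tag{10}$$
In that case $\|\nabla\mathcal F-\epsilon\nabla\Psi_\theta\|\le\epsilon a/2$. By Lemma 1, any output with gradient norm at most $\epsilon a/2$ identifies the final state.

The heterogeneity is at most $8N_0A\epsilon$. The objective is bounded below and has a bounded Hessian. Replacing every loss $f(x)$ by $\ell f(x/\ell)$, for one large $\ell$, makes the whole finite family $L$-smooth and preserves all gradient bounds.

A root sample has the loss
$$\epsilon\Big(r-2\psi_o-\frac{2\iota}p\sum_{v\ne o}(c_v(\theta)+\xi_v)\psi_v\Big),\qquad p=\min\Big\{1,\frac k{1000N_0m}\Big\},$$
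where $\iota\sim\mathrm{Bernoulli}(p)$ and the $\xi_v\sim N(0,1)$ are independent. Its gradient is unbiased, with variance at most $80N_0^2\epsilon^2/p$. Since $G_g/A\le G_0$, all assumptions hold with
$$\epsilon^2=c\min\{G_g^2/A^2,\ kG_0^2/m\}.\tag{11}$$

A *probe* of an edge $v$ returns $c_v(\theta)$ plus fresh $N(0,1)$ noise. A root evaluation can be simulated with no probes if $\iota=0$, and with at most $N_0$ probes otherwise. By Markov's inequality, $k/100$ probes simulate the entire server with probability at least $0.9$.

Now consider a player with at most $k/100$ probes, and let $\theta$ be uniform. If all means lie in $[-2,2]$, each probe has KL divergence at most $2$ from pure noise. The transcript then has mutual information at most $k/50$ with $\theta$. By Fano's inequality, any list of at most $N<2^k$ strings computed from the transcript satisfies
$$\Pr(\theta\in\text{list})\le\frac{k/50+\log2}{\log(2^k/N)}.\tag{12}$$

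#### Step 4: Part (b)

Take $w=k\ge4\Lambda$, so that the final state is $\theta$ itself. Draw independent uniform signs $\omega_{iv}$. Let $\mathcal N_\theta$ consist of the $n-h$ clients with the highest scores $S_i=\sum_{j=1}^k\omega_{iv_j}$, with ties broken by index.

By symmetry, the mean of $\omega_{iv}$ over $\mathcal N_\theta$ has a common expectation $\mu$ on the path and expectation zero off it. We claim that
$$\mu\ge c\,\delta\sqrt{\Lambda/k}.\tag{13}$$
Form $h$ disjoint groups of $N=\lfloor n/h\rfloor\ge2$ clients. The sum of the $h$ lowest scores is at most the sum of the group minima. The scores are symmetric about zero, so $k(n-h)\mu\ge h\,\mathbb EX$, where $X=\max_{i\le N}S_i$.

Split a score into $l=\max\{1,\lfloor\log_{12}N\rfloor\}$ blocks of at least $k/(2l)$ signs. Here $c\Lambda\le l\le k$. By the Paley–Zygmund inequality, each block sum is at least $\frac12\sqrt{k/(2l)}$ with probability at least $3/32>1/12$. Thus
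$$\Pr\big(S_i\ge\sqrt{kl/8}\big)\ge12^{-l}\ge\frac1{12N},$$
which gives $\mathbb EX_+\ge c\sqrt{k\Lambda}$. Also $\mathbb EX_-\le\mathbb E[(S_1)_-1_{S_2<0}]\le\frac12\mathbb EX_+$. This proves (13).

Changing the signs of one client changes each benign mean of the $\omega_{iv}$ by at most $2/(n-h)$. By McDiarmid's inequality, a deviation exceeding $\eta_0\mu$ has probability at most $2\exp(-n\eta_0^2\mu^2/8)$. There are at most $2^{2k+1}$ pairs $(\theta,v)$. So if
$$n\ge Ck^2/(\delta^2\Lambda),\tag{14}$$
some choice of signs makes $a_{iv}=\omega_{iv}/\mu$ realize every $\theta$. We may take $A=C\sqrt{k/\Lambda}/\delta$.

By (12), the player finds $\theta$ with probability at most $0.3$. The server therefore fails to identify it with probability at least $0.6$. By (11), on some instance its error is at least
$$c\min\{\delta^2G_g^2\Lambda/k,\ kG_0^2/m\}.\tag{15}$$
Choose $k=\lceil\max\{4\Lambda,\ \delta G_g\sqrt{\Lambda m}/G_0\}\rceil$. The hypothesis of (b) implies (14), and (15) is at least $c\,\Phi(m)$. This proves (b).

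For the remark after Theorem 4, fix any $k\ge4\Lambda$ satisfying (14). Consider the $M=2^k$ rules that average over the sets $\mathcal N_\theta$. One of them has $\alpha_j=0$, yet (15) is of order $G_0^2\log M/m$ for large $m$.

#### Step 5: Part (c)

Let $k\ge k_0$ be odd, where $k_0$ is a large absolute constant. Put $w=\lceil10\log_2k\rceil$ and $D=36kw^3$, and suppose $Dw\le h$. There are at most $2^{2w}$ edges.

**Encoding the path.** Draw independent uniform vectors $\omega_v\in\{\pm1\}^D$. Set
$$\Sigma(\theta)=\sum_{j=1}^k\omega_{v_j},\qquad c_v(\theta)=\frac{\langle\omega_v,\Sigma(\theta)\rangle}D.$$
Hoeffding's inequality and union bounds give three estimates.

- The bound $|\langle\omega_v,\omega_{v'}\rangle|\le3\sqrt{wD}$ fails for some $v\ne v'$ with probability at most $2^{4w+1}e^{-4.5w}$.
- For fixed $\theta$, condition (10) fails with probability at most $2^{2w+1}e^{-18\eta_0^2w^3}$.
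- For fixed $\theta$, the bound $\|\Sigma(\theta)\|_\infty\le\sqrt{2kw}$ fails with probability at most $2De^{-w}$.

All three probabilities tend to zero as $k$ grows. Fix vectors for which the first bound holds and at least $99\%$ of the strings $\theta$ satisfy the other two. Call those strings *good*.

**Realizing good strings.** Let $t\le w$ be the least integer with $2^t-1\ge\sqrt{2kw}$, and let $\kappa=\lfloor h/(Dt)\rfloor\ge1$. For each coordinate $g\in[D]$ and each digit $0\le l<t$, create $\kappa$ pairs of clients. The two clients of a pair have the opposite coefficients
$$a_{iv}=\pm2^l\,\omega_v(g)\,\frac{n-h}{\kappa D}.$$
All other clients have zero coefficients.

Every odd integer of absolute value less than $2^t$ has the form $\sum_{l<t}\pm2^l$. For good $\theta$, write each coordinate of $\Sigma(\theta)$ in this way. In each pair, declare benign the client with the corresponding sign, and declare its partner malicious. Choose the remaining malicious clients among those with zero coefficients. The benign means are then exactly $c_v(\theta)$, and we may take $A=C\sqrt{kw^3}/\delta$.

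**The player cannot skip ahead.** Define the game for all $\theta$ by clipping the means to $[-2,2]$. This changes nothing for good strings. Each probe *names* the state its edge enters, and the final answer also names a state. At most $k$ states are named. A *hit* occurs when a named state lies on the path.

For $w\le j\le k$, let $E_j$ be the event that the first hit at a level above $j-w$ is at level $j$. Consider the modified game in which the terms $\omega_{v_i}$ with $j-w<i\le j+w$ are removed from $\Sigma(\theta)$. Its transcript is independent of $\theta_{j-w+1},\dots,\theta_j$. So $E_j$ has probability at most $k2^{-w}$ in that game.

Before the first hit above level $j-w$, no removed edge has been probed. Until then, the means in the two games differ by at most $2w\cdot3\sqrt{w/D}=k^{-1/2}$. For each $\theta$, the likelihood ratio of these Gaussian answers has second moment at most $(e^{1/k})^k=e$ under the modified game. Given $\theta$ and the player's coins, these answers determine whether $E_j$ occurs. By Cauchy–Schwarz, the true game satisfies
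$$\sum_j\Pr(E_j)\le k\sqrt{ek2^{-w}}\le0.01.$$

**The player cannot follow the whole path.** Suppose no $E_j$ occurs and the final answer is correct. Then the highest level hit rises from $0$ to $k$ in increments smaller than $w$. A hit at level $j$ specifies the bits of $\theta$ in $(j-w,j]\cap[k]$, and these intervals cover $[k]$.

A minimal subcover covers each index at most twice, so it has at most $2k/w+1$ intervals. Thus $\theta$ belongs to a list, computed from the named states, of size at most $k^{2k/w+1}\le k2^{k/5}$. By (12), this has probability at most $0.1$.

**Conclusion.** With probability at least $0.99-0.1-0.01-0.1$, the string $\theta$ is good and the server fails to identify the final state. By (11), on some good instance its error is at least
$$c\min\Big\{\frac{\delta^2G_g^2}{kw^3},\ \frac{kG_0^2}m\Big\}.$$
Let $k$ be the largest odd integer not exceeding $\min\{\delta G_g\sqrt m/G_0,\ c'h/\log^4(eh)\}$, where $c'$ is small enough to ensure $Dw\le h$. If $k\ge k_0$, the last display is at least
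$$\frac c{\log^4(eh)}\min\Big\{\frac{\delta G_gG_0}{\sqrt m},\ \frac{hG_0^2}m\Big\}\ge\frac{c\,\Phi(m)}{\Lambda\log^4(eh)}.$$
Otherwise, either $\delta G_g\sqrt m/G_0$ or $h$ is bounded by an absolute constant. Then (8) gives the bound $c\,\Phi(m)/\Lambda$. ∎

### B.5 Proof of Theorem 5

The upper bound follows from Theorem 1, which uses no secrets. For the lower bound, define $s_z\in\{\pm1\}^N$ for $z\in[N]$ by setting $s_z(t)=1$ exactly when $t\ge z$.

**Lemma 2.** *For all $m\ge0$ and $v,\eta>0$, there exist $N$ and finitely supported distributions $\mathcal D_1,\dots,\mathcal D_N$ on $\mathbb R^N$ with two properties. Each $\mathcal D_z$ has mean $s_z$ and variance at most $v$ in every coordinate. No estimator recovers a uniform $z$ from $m$ samples of $\mathcal D_z$ with probability greater than $\eta$.*

*Proof.* Start with $N=1$ and a point mass. Given a family with optimal success probability $\pi$, we construct one with a smaller success probability.

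Use $B$ consecutive blocks of length $N$, and write the new index as $(i,z)\in[B]\times[N]$. Choose $p\in(0,1)$ with $(1-p)/p=v/2$.

Let $W$ be a finitely supported centered vector with coordinate variances at most $v/2$ that puts mass at least some $\omega>0$ on every point in the supports of the $\mathcal D_z$. To construct it, take a uniform point of those supports with a random sign, and replace it by zero with sufficiently high probability.

A new sample is generated as follows. Draw $\iota\sim\mathrm{Bernoulli}(p)$ and independent copies $W_j$ of $W$. Block $i$ is an independent draw from $\mathcal D_z$. Each block $j\ne i$ equals
$$\operatorname{sign}(j-i)\,\frac\iota p\,\mathbf 1+W_j.$$
The mean and variance requirements hold.

With probability $q=(1-p)^m$, all $m$ samples have $\iota=0$. Their conditional law is then at most $\omega^{-m}$ times the law in which every block is an independent copy of $W$. So $i$ is recovered with conditional probability at most $\omega^{-m}/B$.

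Otherwise, reveal $i$ to the estimator. The other blocks are independent of $z$, so it recovers $z$ with conditional probability at most $\pi$.

The new success probability is thus at most $(1-q)\pi+\omega^{-m}/B$. For large $B$ this is at most $(1-q/2)\pi$. Since $q$ is the same at every stage, repeating the construction proves the lemma. ∎

Let $\epsilon=\min\{1,\rho\}G_g$, and apply Lemma 2 with $v=G_0^2/\epsilon^2$. Extend each vector by $-1$ on the integers $t\le0$ and by $1$ on the integers $t>N$. Interpolate linearly and multiply by $\epsilon$.

Applied to $s_z$, this gives the derivative of a convex function $\mathcal F_z$ that is bounded below, with $|\mathcal F_z'|=\epsilon$ outside $(z-1,z)$. Applied to a sample of $\mathcal D_z$, it gives an unbiased root gradient of variance at most $G_0^2$. Rescaling as in B.4 ensures $L$-smoothness.

Draw $z$ uniformly. Fix two disjoint groups of $h$ clients, and let a fair coin decide which of them is malicious. Clients in the other group have loss $\frac{n-h}h\mathcal F_z$, and the remaining $n-2h$ clients have loss zero. The objective is $\mathcal F_z$, and the benign deviations are at most $\max\{\epsilon,\epsilon/\rho\}\le G_g$.

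The attackers read the root samples and draw $z'$ from the posterior distribution of $z$ given those samples. They then report gradients of $\frac{n-h}h\mathcal F_{z'}$.

Given the root samples, $z$ and $z'$ are i.i.d. The root samples and the losses shown by the two groups are therefore jointly independent of the coin. Given everything the server can observe, each of the two displayed indices is the true one with probability $1/2$.

By Lemma 2, $\Pr(z=z')\le\eta$. When $z\ne z'$, every output lies outside at least one of the intervals $(z-1,z)$ and $(z'-1,z')$. Hence
$$\mathbb E|\mathcal F_z'(\hat x)|^2\ge\tfrac12(1-\eta)\epsilon^2.$$
Some fixed $z$ and some fixed value of the coin attain this bound. Letting $\eta\to0$ completes the proof. ∎
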